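\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\operatorname{len}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Covariance Splitting Beats Every Pruning of CART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression trees grown by CART overfit, and pruning is the standard remedy. Zhang and Ma (2026) proposed changing the splitting criterion instead. Their covariance-driven tree (CovRT) predicts better than CART in experiments, but the two methods have had the same guarantee. We prove that CovRT can converge strictly faster than every pruning of CART, even one chosen with knowledge of the regression function. With one uniform covariate and Gaussian noise, CovRT attains the minimax rate $N^{-2/3}$ over Lipschitz functions, with no logarithmic factor. At every nonconstant Lipschitz function, the best pruning of CART has error at least of order $(\log\log N/N)^{2/3}$. In high dimensions the gap can be polynomial. With $d$ active covariates among $p$, and under a sufficient-signal condition, CovRT attains the rate $(\log p/N)^{2/(d+2)}$ for all noise with finite variance. We find the exact exponent of optimally pruned CART under Student noise. It is strictly smaller, and it tends to zero as the degrees of freedom decrease to two.
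\end{abstract}

\section{Introduction}

A regression tree cuts the covariate space into boxes and predicts by the average response in each box. The CART algorithm (Breiman et al., 1984) chooses each cut greedily, by the largest reduction in the residual sum of squares. Because the same responses choose the cuts and supply the averages, a deep tree fits noise. In practice the tree is therefore stopped early, or grown in full and pruned back.

Zhang and Ma (2026) argued that part of this overfitting comes from the criterion itself. Their method, CovRT, maximizes the squared covariance between the response and the indicator of the split, which penalizes unbalanced cuts. They observed lower test errors than those of CART, even after pruning. Their oracle inequality, however, is the one that Klusowski and Tian (2024) proved for CART, and it gives the rate $1/\log N$ for both methods. This leaves open whether CovRT has an advantage that better pruning of CART could not reproduce. In this paper we show that it does. For any fixed number of covariates, under the conditions stated below, CovRT attains the exact minimax rate, while all pruned subtrees of CART miss it by an unbounded factor. When there are many irrelevant covariates and the noise has polynomial tails, the two methods have different exponents. We also show that every intermediate power of the balance penalty loses in the exponent for some noise with finite variance.

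Consistency of CART is known for additive models (Scornet et al., 2015; Klusowski and Tian, 2024). Polynomial rates are known under the sufficient impurity decrease condition (Chi et al., 2022; Mazumder and Wang, 2023). The closest upper bounds to ours are those of Xu et al.\ (2026), who follow the path of a fixed point down the tree, as we do. They obtain minimax rates up to logarithmic factors for sub-Gaussian responses; see also Vu and Watson (2026). The known lower bounds concern other effects. Those of Tan et al.\ (2022) do not depend on the splitting criterion, and those of Tan et al.\ (2024) come from interactions that marginal splits cannot see. CART's preference for end cuts is classical (Breiman et al., 1984, Section 11.8; Ishwaran, 2015), and Zhang and Luo (2025) design another criterion to avoid it. Its source is the iterated-logarithm growth of normalized partial sums (Darling and Erd\H{o}s, 1956). Cattaneo et al.\ (2022) used this fact to prove that CART can have poor pointwise accuracy when the regression function is constant. In that model, pruning to the root removes the problem. To our knowledge, it has not been shown before that end cuts slow the rate of the integrated error under every pruning.

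\section{Framework and Notation}

The training data $\mathcal D=\{(\x_i,y_i)\}_{i=1}^N$ are i.i.d.\ copies of $(\x,y)$, where
\[
y=g^*(\x)+\eps,\qquad \E(\eps\mid\x)=0,
\]
and $\x$ is uniform on $(0,1]^p$. The $L_2$ error and the in-sample error of a function $g$ are
\[
\|g-g^*\|^2=\int (g-g^*)^2\,d\x,\qquad
\|g-g^*\|_{\mathcal D}^2=\frac1N\sum_{i=1}^N\{g(\x_i)-g^*(\x_i)\}^2 .
\]
We write $X_N=\Omega_P(r_N)$ if $r_N/X_N=O_P(1)$.

Let $\mathcal L_d$ be the class of functions that depend only on an unknown set $S$ of $d$ \emph{active} coordinates and are $1$-Lipschitz in each of them. Other Lipschitz constants are handled by rescaling $y$. The number $d$ is fixed, while $p$ may grow with $N$. A box $t$ has volume $|t|$, side lengths $|t|_j$, sample size $N_t$ and mean response $\bar y_t$. Put
\[
\len(t)=\max_{j\in S}|t|_j,\qquad \omega(t)=\sup_t g^*-\inf_t g^*,\qquad
\CS(t)=\max_{j,s}\operatorname{Cov}^2\{I(x_j\le s),y\mid \x\in t\}.
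\]
We use two conditions on $g^*$. The first is for lower bounds, and the second is for multivariate upper bounds.
\begin{itemize}
\item[(A)] There are $b>0$ and a set $\mathcal X_0$ of positive volume, defined by the active coordinates, such that $\CS(t)^{1/2}\ge b\len(t)$ for every box $t$ that meets $\mathcal X_0$.
\item[(B)] There is $\kappa>0$ such that $\CS(t)^{1/2}\ge\kappa\,\omega(t)$ for every box $t$.
\end{itemize}
Condition (B) is an analogue of sufficient impurity decrease. We take $b,\kappa\le1$.

\begin{example}[Additive models]\label{ex:add}
Every $g^*=\sum_{j\in S}g_j(x_j)$ in $\mathcal L_d$ with nonconstant components satisfies (A). Indeed, $g_j'(z)$ exists and is nonzero on a set of positive measure. For such $z$ and intervals $J\ni z$, the ratio $\max_s|\operatorname{Cov}\{I(x_j\le s),g_j(x_j)\mid x_j\in J\}|/|J|$ is positive and continuous in $J$. It tends to $|g_j'(z)|/8$ as $|J|\to0$, so its infimum is positive.

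If the components are polynomials, then (B) also holds. The largest covariance and the oscillation are equivalent norms on polynomials of bounded degree modulo constants, and both are invariant under affine changes of the interval. This covers simulation Models 1 and 2 of Zhang and Ma (2026).
\end{example}

\begin{example}[Monotone models with interactions]\label{ex:mon}
Suppose that $g^*\in\mathcal L_d$ is monotone in each active coordinate, with slope at least $b_0>0$ in absolute value. Halving the longest active side shows that (A) holds on the whole cube with $b=b_0/8$. Hence (B) holds with $\kappa=b_0/(8d)$.
\end{example}

\section{Regression Tree Construction}

\subsection{Splitting and Pruning}

A split $(j,s)$ divides a node $t$ into the daughters $t_L=\{\x\in t:x_j\le s\}$ and $t_R=t\setminus t_L$. With $\widehat P_{t_L}=N_{t_L}/N_t$ and $\widehat P_{t_R}=N_{t_R}/N_t$, consider the criteria
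\begin{equation}\label{eq:crit}
\Delta_\gamma(j,s,t)=\big(\widehat P_{t_L}\widehat P_{t_R}\big)^{\gamma}(\bar y_{t_L}-\bar y_{t_R})^2,\qquad 1\le\gamma\le2 .
\end{equation}
These are the weighted cumulative sum statistics of change-point analysis (Brodsky and Darkhovsky, 1993). CART is the case $\gamma=1$, and CovRT is the case $\gamma=2$.

The full tree $T^\gamma_{\max}$ is grown as in Algorithm 1 of Zhang and Ma (2026), without a depth limit. Each node with more than a fixed number $n_{\min}$ of observations is split by maximizing \eqref{eq:crit}. Thresholds are midpoints between consecutive values in the node. Ties go to the smallest $j$ and then the smallest $s$. In Theorem \ref{thm:loglog} we also allow a minimum leaf size $m_0$, so that only splits with both daughters of size at least $m_0$ are admissible. Elsewhere $m_0=1$.

We write $T\preceq T'$ if $T$ is obtained by collapsing internal nodes of $T'$, and $\hat g(T)$ for the fit by leaf means. Depth limits, impurity thresholds, cost-complexity pruning and cross-validation all return some $T\preceq T^\gamma_{\max}$. Our lower bounds concern the minimum over all such $T$.

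For CovRT we use two explicit subtrees. The pre-pruned tree $\widehat T_n$ makes a node a leaf as soon as its selected split would create a daughter with fewer than $n$ observations. The post-pruned tree $\widehat T_n^{\mathrm{val}}$ minimizes, over $T\preceq\widehat T_n$, the squared error of $\hat g(T)$ on an independent validation sample of size $N$. This is reduced-error pruning (Quinlan, 1987). In both trees the leaf means come from the sample that chose the splits.

\subsection{Overfitting in CART}

On pure noise, the best CART split of a large node reduces the sum of squares by an amount of order $\log\log N_t$. The signal in a node with active sides $h$ offers a reduction of order $Nh^{d+2}$. This suggests that CART turns to end cuts before its nodes are small enough. A pruning must then either stop and accept the bias, or keep the end cut and accept its error. The first theorem makes this precise.

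\begin{theorem}[Fixed dimension]\label{thm:loglog}
Fix $p$ and a function $g^*\in\mathcal L_d$ satisfying (A). Let $\eps$ be independent of $\x$, with variance $0<\sigma^2<\infty$. Grow CART with any minimum leaf size $1\le m_0\le N^{1/(3d+6)}$, and put $r_N=(\log\log N/N)^{2/(d+2)}$.
\begin{itemize}
\item[(a)] If $p=d=1$ and $\eps$ is Gaussian, then
\[
\min_{T\preceq T^1_{\max}}\|\hat g(T)-g^*\|^2=\Omega_P(r_N),
\]
and the same holds for the in-sample error.
\item[(b)] If $p>d$, then $\min_{T\preceq T^1_{\max}}\|\hat g(T)-g^*\|_{\mathcal D}^2=\Omega_P(r_N)$. The same holds for the $L_2$ error if the minimum is over subtrees whose leaves contain at least $\log^2N$ observations. When $m_0\ge\log^2N$, these are all the subtrees.
\end{itemize}
\end{theorem}

With many irrelevant covariates, a given observation is likely to be extreme in one of them. A single cut can then isolate a large error, and the loss becomes polynomial.

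\begin{theorem}[High dimension]\label{thm:poly}
Fix $g^*\in\mathcal L_d$ satisfying (A). Suppose that $p/N\to\infty$ and $\log p=O(\log N)$. Let $\eps$ be symmetric and independent of $\x$, with $\Pb(|\eps|>z)\asymp z^{-q}$ as $z\to\infty$ for some $q>2$. For $1\le\gamma<1+2/q$, put
\[
\xi=\gamma-\frac2q\in(0,1),\qquad \theta=\frac{2\xi}{2+d\xi}<\frac2{d+2}.
\]
There is a constant $C$ such that, with probability tending to one,
\[
\min_{T\preceq T^\gamma_{\max}}\|\hat g(T)-g^*\|^2\ge N^{-\theta}(\log N)^{-C}.
\]
If (B) also holds, this minimum is $O_P(N^{-\theta}\log^2N)$, so the exponent is exact.
\end{theorem}

For CART, the exponent is $\theta=2(q-2)/\{2q+d(q-2)\}$. It tends to zero as $q\downarrow2$.

\section{Statistical Properties of CovRT}

\subsection{Minimax Rates}

With one covariate, CovRT needs no condition on the strength of the signal. Its splits are sufficiently balanced even where noise chooses them.

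\begin{theorem}[One covariate]\label{thm:one}
Let $p=1$, let $\eps\sim\mathcal N(0,\sigma^2)$ be independent of $x$ with $\sigma>0$, and let $0<\beta\le1$. Take $n\asymp N^{2\beta/(2\beta+1)}$. There is a constant $C$ such that, for all large $N$ and all $g^*$ with $|g^*(x)-g^*(x')|\le|x-x'|^\beta$,
\[
\sup_{x}\E\{\hat g(\widehat T_n)(x)-g^*(x)\}^2\le CN^{-2\beta/(2\beta+1)}.
\]
The expected $L_2$ and in-sample errors obey the same bound.
\end{theorem}

With many covariates we assume (B). The noise may then be heteroscedastic, and it needs only a bounded conditional variance.

\begin{theorem}[Many covariates]\label{thm:many}
Let $g^*\in\mathcal L_d$ satisfy (B), let $\E(\eps^2\mid\x)\le\sigma^2$, and let $\log p=o(N)$. Take $n\asymp N^{2/(d+2)}$. Then
\[
\|\hat g(\widehat T_n^{\mathrm{val}})-g^*\|^2=O_P\Big[\big\{\log(2p)/N\big\}^{2/(d+2)}\Big],
\]
uniformly over all such models with given $d$, $\kappa$ and $\sigma$. For fixed $p$, the in-sample error obeys the same bound.
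\end{theorem}

The rate in Theorem \ref{thm:one} is minimax (Stone, 1982). So is the rate in Theorem \ref{thm:many} when $p$ is fixed and $\kappa\le1/(16d)$. Indeed, by Example \ref{ex:mon} the class then contains $\frac34\sum_{j\in S}x_j+f$ for every function $f$ of the active coordinates that is $\frac14$-Lipschitz in each.

\subsection{Robustness to Overfitting}

Combining the bounds compares a computable version of CovRT with the best possible pruning of CART.

\begin{corollary}[Separation]\label{cor}
Let $\rho_N$ be $\min_{T\preceq T^1_{\max}}\|\hat g(T)-g^*\|^2$ divided by the $L_2$ error of CovRT. CovRT is pruned as in Theorem \ref{thm:one} with $\beta=1$ in part (a), and as in Theorem \ref{thm:many} otherwise.
\begin{itemize}
\item[(a)] For $p=1$, Gaussian noise and every nonconstant Lipschitz $g^*$, we have $\rho_N=\Omega_P\{(\log\log N)^{2/3}\}$.
\item[(b)] Under (B) and the assumptions of Theorem \ref{thm:loglog}(b), the corresponding ratio of in-sample errors is $\Omega_P\{(\log\log N)^{2/(d+2)}\}$. So is $\rho_N$ if $m_0\ge\log^2N$.
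\item[(c)] Under (B) and the assumptions of Theorem \ref{thm:poly} with $\gamma=1$, we have $\rho_N=\Omega_P\{N^{2/(d+2)-\theta}(\log N)^{-C}\}$ for some $C$.
\end{itemize}
\end{corollary}

For example, take $y=x_1+\eps$ with Student $t_3$ noise and $p=N^2$. Up to logarithms, CovRT has error at most $N^{-2/3}$, while optimally pruned CART has error $N^{-2/7}$.

The value $\gamma=2$ is distinguished. Every $\gamma\in[1,2)$ satisfies $\gamma<1+2/q$ for some $q>2$, so by Theorem \ref{thm:poly} it loses in the exponent for some noise with finite variance. On the other hand, every $\gamma>2$ misplaces some jumps. For $g^*=I(x_1\le u_0)$, the population criterion at a threshold $u\ge u_0$ is $u_0^2u^{\gamma-2}(1-u)^\gamma$. This increases at $u_0$ whenever $u_0<(\gamma-2)/(2\gamma-2)$.

\section{Discussion}

In the models studied here, the covariance criterion removes an error that pruning cannot. The lower bounds also bear on the existing theory of CART. Its near-minimax guarantees cannot be improved to the exact minimax rate, and in high dimensions their tail assumptions cannot be replaced by a fixed number of moments.

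The results have limits. We assume a uniform design, and we do not claim that CovRT is better for every regression function. In Theorem \ref{thm:loglog}(b), we have not removed the leaf size restriction for the $L_2$ error. Restricting CART's search to daughters of nearly the optimal leaf size changes its splitting rule, and that case is not covered. Finally, it remains open whether the rate in Theorem \ref{thm:loglog} is attained, and how much of the gap survives averaging in a random forest.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=2pt}
\item Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9:323--375.
\item Breiman, L., Friedman, J., Olshen, R., and Stone, C. (1984). \emph{Classification and Regression Trees}. Wadsworth.
\item Brodsky, B. and Darkhovsky, B. (1993). \emph{Nonparametric Methods in Change-Point Problems}. Kluwer.
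\item Cattaneo, M., Klusowski, J., and Tian, P. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.
\item Chi, C.-M., Vossler, P., Fan, Y., and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. \emph{Ann. Statist.}, 50:3415--3438.
\item Darling, D. and Erd\H{o}s, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.}, 23:143--155.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.
\item Harris, T. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20.
\item Ishwaran, H. (2015). The effect of splitting on random forests. \emph{Mach. Learn.}, 99:75--118.
\item Klusowski, J. and Tian, P. (2024). Large scale prediction with decision trees. \emph{J. Amer. Statist. Assoc.}, 119:525--537.
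\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. \emph{NeurIPS}, 36.
\item Quinlan, J. (1987). Simplifying decision trees. \emph{Int. J. Man-Mach. Stud.}, 27:221--234.
\item Scornet, E., Biau, G., and Vert, J.-P. (2015). Consistency of random forests. \emph{Ann. Statist.}, 43:1716--1741.
\item Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10:1040--1053.
\item Tan, Y. S., Agarwal, A., and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds. \emph{AISTATS}.
\item Tan, Y. S., Klusowski, J., and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.
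\item van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Vu, B. D. and Watson, D. (2026). Minimax rates and spectral distillation for tree ensembles. arXiv:2605.11841.
\item Xu, Z., Cai, Y., and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.
\item Zhang, L. and Ma, W. (2026). Covariance-driven regression trees: Reducing overfitting in CART. arXiv:2601.07281.
\item Zhang, Z. and Luo, H. (2025). Stabilizing the splits through minimax decision trees. arXiv:2502.16758.
\end{list}}

\appendix
\section*{Appendix}

\section{Additional theoretical results}

Throughout, $N$ is large, $L=\log(Np)$, and $c,C$ are positive constants that do not depend on $N$, $p$ or $\x$. For a split of $t$ and a vector $w\in\mathbb R^N$, put
\[
v=\widehat P_{t_L}\widehat P_{t_R},\qquad
D_w=\sum_{\x_i\in t_L}(w_i-\bar w_t)=N_tv(\bar w_{t_L}-\bar w_{t_R}),\qquad
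Q_w=v^{\gamma/2}|\bar w_{t_L}-\bar w_{t_R}|.
\]
The selected split maximizes $Q_y$, and $Q_w$ is a seminorm in $w$. The subscript $g$ refers to the vector $(g^*(\x_i))_i$. Since $1\le\gamma\le2$,
\begin{equation}\label{eq:Q}
\frac{|D_w|}{N_t}\le Q_w\le\frac{|D_w|}{N_t\sqrt v},\qquad Q_g\le\sqrt v\,\omega(t).
\end{equation}

A box is \emph{active} if it restricts only active coordinates. Let $\mathcal B(\x,r)$ be the set of active boxes that contain $\x$ and have all sides at least $r$. Let $\mathcal C$ be the class of boxes that restrict at most one inactive coordinate. Define
\[
\nu_\gamma(t)=\max\Big\{|\bar\eps_t|,\ \max_{j,s}Q_\eps\Big\},\qquad
\nu_\gamma(\x,r)=\sup_{t\in\mathcal B(\x,r)}\nu_\gamma(t).
\]
Note that $\nu_2\le\nu_\gamma$.

We have $\CS(t)^{1/2}\le\omega(t)\le d\len(t)$. Under (A), boxes that meet $\mathcal X_0$ therefore satisfy $\len(t)\le\omega(t)/b$, and they satisfy the inequality in (B) with $\kappa=b/d$. We use this value of $\kappa$ in the lower bounds. Put $a=\kappa^2/128$. A split of $t$ is \emph{regular} if it uses an active coordinate $j$ and both daughters have $j$th side at least $a\max\{|t|_j,\omega(t)\}$.

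\begin{lemma}\label{lem:step}
There are a constant $C_0$ and an event $E$, determined by the covariates and of probability at least $1-1/N$, with the following property. On $E$, every active box with $N|t|\ge C_0L$ satisfies $N|t|/2\le N_t\le2N|t|$. If in addition $\CS(t)^{1/2}\ge\kappa\omega>0$, where $\omega=\omega(t)$, then:
\begin{itemize}
\item[(i)] some split has $|D_g|/N_t\ge\kappa\omega/2$ and $v\ge\kappa/2$;
\item[(ii)] every split with $Q_g\ge\kappa\omega/8$ is regular;
\item[(iii)] if $m_0\le\kappa N_t/2$, $\nu_2(t)\le\kappa\omega/4$, and the selected split has $Q_\eps\le\kappa\omega/8$, then the selected split is regular.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Pb_N$ be the empirical measure of the covariates. Suppose that a class of sets picks out at most $K$ subsets of any $2N$ points. The relative Vapnik--Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) imply that, with probability at least $1-1/N$, all sets $A$ in the class satisfy
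\begin{equation}\label{eq:vc}
\big|\Pb_N(A)-|A|\big|\le C\big(\sqrt{|A|\delta}+\delta\big),\qquad \delta=\log(8KN)/N .
\end{equation}
Let $E$ be this event for the sets $B\cap\{g^*>z\}$ with $B\in\mathcal C$ and $z\in\mathbb R$. Here $K\le p(2N+1)^{2d+3}$. For large $C_0$ we obtain the bound on $N_t$. We also find that the empirical and true probabilities of these sets, conditional on $t$, differ by at most $a/3$.

The quantity $D_g/N_t$ is the empirical covariance of $I(x_j\le s)$ and $g^*$ within $t$. Let $\Gamma$ be its population version. Writing $g^*-\inf_tg^*$ as an integral of $I(g^*>z)$ over a range of length $\omega$ gives $|D_g/N_t-\Gamma|\le a\omega$. Since $|D_g|/N_t\le v\omega$, this proves (i).

If $Q_g\ge\kappa\omega/8$, then \eqref{eq:Q} gives $\sqrt v\ge\kappa/8$ and $|D_g|/N_t\ge2a\omega$. Hence $|\Gamma|\ge a\omega>0$, so $j$ is active. Let $u=|t_L|/|t|$. Independence of the coordinates and the Lipschitz condition give $|\Gamma|\le u(1-u)\min(\omega,|t|_j)$. This proves (ii).

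In (iii), the split from (i) is admissible and has $Q_y\ge\kappa\omega/4$. So the selected split has $Q_g\ge\kappa\omega/8$, and (ii) applies.
\end{proof}

For fixed $p$, we can apply \eqref{eq:vc} to all boxes. With probability tending to one, this gives
\begin{equation}\label{eq:vol}
N_t\le2N|t|\quad\text{for every box with }N_t\ge\log^2N .
\end{equation}

We also record a property of regular splits. Let $h$ be small, with $N(ah)^d\ge C_0L$, and follow the path of $\x$ from the root. As long as it passes only through regular splits of nodes with $\omega\ge h$, it stays in $\mathcal B(\x,ah)$. Now suppose that $\x\in\mathcal X_0$ and that all nodes on its path with $\omega\ge h$ are split regularly. The last such node $t$ has a daughter with $\len<h/b$. So on $E$ it satisfies
\begin{equation}\label{eq:last}
t\in\mathcal B(\x,ah),\qquad \len(t)\le h/(ab),\qquad \omega(t)\le Ch,\qquad cNh^d\le N_t\le CNh^d .
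\end{equation}

\begin{lemma}\label{lem:noise}
Let $r\le1$ satisfy $Nr^d\ge C_0L$.
\begin{itemize}
\item[(i)] If $\E(\eps^2\mid\x)\le\sigma^2$, then $\E\{\nu_2(\x,r)^2I(E)\}\le C\log(2p)/(Nr^d)$ for every $\x$.
\item[(ii)] Under the assumptions of Theorem \ref{thm:poly}, there is an event $E'$ with $\Pb(E')\to1$ such that $\E\{\nu_\gamma(\x,r)^2I(E\cap E')\}\le CL^2(Nr^d)^{-\xi}$ for every $\x$. This also holds at $\x=\x_1$ if $\eps_1$ is replaced by zero.
\end{itemize}
\end{lemma}

\begin{proof}
Say that $t\in\mathcal B(\x,r)$ has shape $k\in\{0,1,\dots\}^S$ if $2^{k_j}r\le|t|_j<2^{k_j+1}r$ for all $j\in S$. Put
\[
n_k=Nr^d\prod_{j\in S}2^{k_j},\qquad R_k=\{\x':|x'_j-x_j|\le2^{k_j+1}r\text{ for all }j\in S\}.
\]
A box of shape $k$ lies in $R_k$, and on $E$ it has $N_t\ge n_k/2$. Also $N|R_k|\le4^dn_k$.

(i) Let $Z_k=\sup_{B\in\mathcal C}|\sum_{\x_i\in B\cap R_k}\eps_i|$. Boxes of shape $k$ have $\nu_2(t)\le4Z_k/n_k$ on $E$. A centered class with envelope $F$ and uniform entropy integral $\mathcal J$ satisfies $\E\sup_f|\sum_if(\x_i,\eps_i)|^2\le C\mathcal J^2N\E F^2$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Here $F=|\eps|I(R_k)$. The class $\mathcal C$ is a union of at most $p$ classes of VC dimension at most $2d+2$. Each has polynomial covering numbers (ibid., Theorem 2.6.4), so $\mathcal J^2\le C\log(2p)$. Thus $\E Z_k^2\le Cn_k\log(2p)$, and summing over $k$ proves (i).

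(ii) Condition on the covariates. Truncated errors have mean zero by symmetry. Bernstein's inequality and a union bound therefore show that, with probability tending to one,
\[
\Big|\sum_{\x_i\in B}\eps_iI(|\eps_i|\le M)\Big|\le CL\big(\sqrt{N_B}+M\big)
\]
for all $B\in\mathcal C$ and all powers of two $M\in[1,2N]$. Let $E'$ be the event that this holds and $\max_i|\eps_i|\le N$.

Put $M_k=1+\max_{\x_i\in R_k}|\eps_i|$. Consider a split of a box of shape $k$ whose smaller daughter has $m$ observations. On $E\cap E'$, it has $|D_\eps|\le CL(\sqrt m+M_k)$ and $v\ge m/(2N_t)$. Since $Q_\eps=v^{\gamma/2-1}|D_\eps|/N_t$, we obtain
\[
\nu_\gamma(t)\le CL\big(n_k^{-1/2}+M_kn_k^{-\gamma/2}\big).
\]
The bound $\Pb(M_k>1+z)\le Cn_kz^{-q}$ gives $\E M_k^2\le Cn_k^{2/q}$. So shape $k$ contributes at most $CL^2n_k^{-\xi}$, and we sum over $k$. For the last assertion, repeat the argument conditionally on $\x_1$.
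\end{proof}

\begin{proposition}\label{prop:oracle}
Assume (B), and let $h\le1$ satisfy $N(ah)^d\ge C_0L$. On $E$, there is $T^\circ\preceq T^\gamma_{\max}$ whose leaves have at least $N(ah)^d/2$ observations, and whose $L_2$ and in-sample errors are at most $Ch^2+C\int\nu_\gamma(\x,ah)^2d\x$.
\end{proposition}

\begin{proof}
Starting at the root, keep the split of $t$ if and only if $\omega(t)\ge\max\{h,8\nu_\gamma(t)/\kappa\}$. By induction and Lemma \ref{lem:step}(iii), all kept splits are regular. So the leaf $t$ of any $\x$ belongs to $\mathcal B(\x,ah)$, and
\[
\sup_t|\bar y_t-g^*|\le\omega(t)+|\bar\eps_t|\le h+(1+8/\kappa)\nu_\gamma(\x,ah).
\]
Square and integrate. For the in-sample error, use $N_t\le2N|t|$.
\end{proof}

Let $\lambda=\log\log N$, and let $\mathcal K$ be the set of integers in $[N^{1/(3d+6)},N^{1/(2d+4)}]$.

\begin{lemma}\label{lem:walk}
Let $W_k=Z_1+\dots+Z_k$, where the $Z_i$ are i.i.d.
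\begin{itemize}
\item[(i)] Given $a_1,b_1>0$, there is $c_2>0$ such that $\Pb(W_k^2\le c_2\lambda k\text{ for all }k\in\mathcal K)\to0$, uniformly over laws with $\Pb(|Z_1-Z_2|\ge a_1)\ge b_1$.
\item[(ii)] If $Z_1\sim\mathcal N(0,\sigma^2)$, there is $c_2>0$ with $\Pb(W_k\ge-\sqrt{c_2\lambda k}\text{ for all }k\in\mathcal K)\le1/\log N$.
\item[(iii)] If $Z_1\sim\mathcal N(0,\sigma^2)$ and $C'$ is fixed, then $\Pb(W_k\le C'hk\text{ for all }k\le h^{-2})\le Ch$ for small $h$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $z=\sqrt{c_2\lambda}$.

(i) On the event, the block sum $B=W_{2k}-W_k$ satisfies $|B|\le3z\sqrt k$ for each power of two $k$ with $k,2k\in\mathcal K$. There are at least $c\log N$ such blocks, and they are independent. With $B'$ an independent copy of $B$,
\[
\Pb(|B|>3z\sqrt k)\ge\tfrac12\Pb(|B-B'|>6z\sqrt k).
\]
Now $B-B'$ is a sum of $k$ independent symmetric terms. With probability at least $1/2$, at least $k'=\lceil b_1k/2\rceil$ of them have absolute value at least $a_1$. For independent fair signs $\zeta_i$ and numbers $|\alpha_i|\le|\alpha_i'|$, the contraction principle states that $\Pb(|\sum\alpha_i\zeta_i|>u)\le2\Pb(|\sum\alpha'_i\zeta_i|>u)$ (Ledoux and Talagrand, 1991, Theorem 4.4). Hence
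\[
\Pb(|B|>3z\sqrt k)\ge\tfrac18\Pb\Big(a_1\Big|\sum_{i\le k'}\zeta_i\Big|>6z\sqrt k\Big)\ge(\log N)^{-1/2}.
\]
The last step holds for small $c_2$ by the Berry--Esseen theorem. This proves (i).

(ii) Choose $k_0<k_1<\cdots$ in $\mathcal K$ with $k_l/k_{l-1}=\lceil\log N\rceil^2$. There is room for $c\log N/\lambda$ terms. Outside an event of probability $O(1/N)$, we have $W_{k_{l-1}}\le\sqrt{k_l}$ for all $l$. The event in (ii) then forces $W_{k_l}-W_{k_{l-1}}\ge-(z+1)\sqrt{k_l}$ for all $l$. These inequalities are independent, and for small $c_2$ each fails with probability at least $(\log N)^{-1/2}$. This proves (ii).

(iii) Let $\pi_m=\Pb(W_k\le C'hk\text{ for all }k\le m)$. The Sparre Andersen identity (Feller, 1971, Section XII.7) reads
\[
\sum_{k\ge0}u^k\pi_k=\exp\Big\{\sum_{k\ge1}\frac{u^k}k\,\Pb(W_k\le C'hk)\Big\},\qquad 0<u<1 .
\]
Take $m=\lfloor h^{-2}\rfloor$ and $u=1-1/m$. The left side is at least $m\pi_m/2$. Since $\Pb(W_k\le C'hk)\le\frac12+Ch\sqrt k$, the right side is at most $C\sqrt m$.
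\end{proof}

\section{Proofs of the main results}

Let $T^S$ be the tree grown by the rule under study using only the active covariates. It is a function of the active covariates and the responses. A path of the full tree agrees with $T^S$ as long as its splits use active coordinates.

When $p=1$, we index the observations in increasing order of $x_i$. Let $V_i\ni x_i$ be the intervals into which the midpoints of consecutive observations divide $(0,1]$. Every node is then a union of consecutive intervals $V_i$.

\subsection{Proof of Theorem \ref{thm:loglog}}

Take $\gamma=1$ and $h=(c_1\lambda/N)^{1/(d+2)}$, where $c_1>0$ is chosen below. In Steps 1--4, the other constants do not depend on $c_1$. We work on $E$.

\medskip\noindent\emph{Step 1: costly nodes.}
Put $J_t=[\inf_tg^*,\sup_tg^*]$. Call a node $t$ \emph{costly} if $t\in\mathcal B(\x,ah)$ for some $\x\in\mathcal X_0$, $\omega(t)\ge h$, and one daughter $t'$ satisfies
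\begin{equation}\label{eq:costly}
N_{t'}\dist(\bar y_{t'},J_t)^2\ge(\kappa/24)^2N_th^2 .
\end{equation}
Let $t$ be costly, and let $T$ be any pruned subtree.

If $T$ does not split $t$, its fit is constant on $t$. By the Cauchy--Schwarz inequality, the variance of $g^*$ on $t$ is at least $4\CS(t)$, and its sample variance is at least $4(D_g/N_t)^2$ for any split. By (A) and Lemma \ref{lem:step}(i), both variances are at least $\kappa^2\omega(t)^2$.

If $T$ splits $t$, its fitted values in $t'$ average to $\bar y_{t'}$. With $e_i=\dist(\hat g(T)(\x_i),J_t)$, convexity and \eqref{eq:costly} give
\begin{equation}\label{eq:ei}
\Big(\sum_{\x_i\in t'}e_i\Big)^2\ge cN_{t'}N_th^2,\qquad\text{and hence}\qquad\sum_{\x_i\in t'}e_i^2\ge cN_th^2 .
\end{equation}

In either case, $t$ contributes at least $c|t|h^2$ to the in-sample error. By \eqref{eq:vol}, the same holds for the $L_2$ error if all leaves of $T$ have at least $\log^2N$ observations.

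In Steps 2--4 we show that each $\x\in\mathcal X_0$ lies in a costly node with probability tending to one. By Fubini's theorem and Markov's inequality, the maximal costly nodes then have total volume at least $|\mathcal X_0|/2$ with probability tending to one. They are disjoint. This proves all assertions except the $L_2$ bound in (a), which is Step 5.

\medskip\noindent\emph{Step 2: paths without costly nodes.}
Fix $\x\in\mathcal X_0$ and a small $\eta\le\kappa/4$ depending only on $\kappa$. Since $Nh^{d+2}\to\infty$, Lemma \ref{lem:noise}(i) lets us assume that $\nu_2(\x,ah)\le\eta h$.

Consider a node $t\in\mathcal B(\x,ah)$ with $\omega=\omega(t)\ge h$, and suppose that its split has $Q_\eps>\kappa\omega/8$. Let $t'$ be the smaller daughter and $u=N_{t'}/N_t$. Since $\sqrt v\,Q_\eps=|D_\eps|/N_t\le\eta\omega$, we have $u\le2v\le128\eta^2/\kappa^2$. Also $|\bar\eps_{t'}-\bar\eps_t|\ge Q_\eps/\sqrt{2u}$. For small $\eta$, it follows that
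\[
\dist(\bar y_{t'},J_t)\ge|\bar\eps_{t'}|-\omega\ge\frac{\kappa\omega}{12\sqrt u}-2\omega\ge\frac{\kappa\omega}{24\sqrt u}.
\]
So $t$ is costly.

Now suppose that $\x$ lies in no costly node. By induction and Lemma \ref{lem:step}(iii), every node on its path with $\omega\ge h$ has a regular split with $Q_\eps\le\kappa\omega/8$. By \eqref{eq:Q}, these splits have $Q_y\le\omega$. The last such node $t$ satisfies \eqref{eq:last}. Every admissible split of $t$ therefore obeys
\begin{equation}\label{eq:slow}
\frac{D_y^2}{\min(N_{t_L},N_{t_R})}\le N_tQ_y^2\le N_t\,\omega(t)^2\le C_1Nh^{d+2}=C_1c_1\lambda .
\end{equation}
We show that this situation has probability tending to zero.

\medskip\noindent\emph{Step 3: the case $p>d$.}
The node $t$ equals $t^S$, the last node on the path of $\x$ in $T^S$ with $\omega\ge h$. Choose $a_1>0$ with $\Pb(\eps\ge2a_1)>0$, and note that $\Pb(\eps\le0)>0$.

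Up to a null set, any box satisfying \eqref{eq:last} contains one of the $2^d$ active boxes with active sides $ah/2$ and a vertex at the active coordinates of $\x$. Apply the law of large numbers to these fixed boxes. With probability tending to one, every box satisfying \eqref{eq:last} has a fraction at least $c$ of its errors above $2a_1$, and a fraction at least $c$ at most zero. Since $\omega(t)\le Ch\to0$, the empirical law of $y_i-\bar y_t$ in $t$ then satisfies the hypothesis of Lemma \ref{lem:walk}(i), with a constant $b_1$.

Condition on the active covariates and the responses, which fixes $t^S$ and this law. An inactive covariate orders the observations of $t^S$ uniformly at random. The first $\max\mathcal K$ draws agree in total variation, up to $(\max\mathcal K)^2/N_t\to0$, with draws made with replacement. The splits after $k\in\mathcal K$ observations are admissible. If $C_1c_1\le c_2$, Lemma \ref{lem:walk}(i) shows that \eqref{eq:slow} has probability tending to zero.

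\medskip\noindent\emph{Step 4: the case $p=1$.}
Here no independent ordering is available, so we examine the cut that created $t$. Let $t^+$ be the parent of $t$. Its split is regular, so $|t^+|\le Ch$, both daughters have at least $cNh$ observations, and $v\ge c$.

Write $D(l)$ and $v(l)$ for the values of $D_y$ and $v$ when $t^+$ is cut after observation $l$. Let $l$ be the selected cut, and let $\zeta$ be the sign of $D(l)$. Since $h^{-2}=o(Nh)$, the cuts $l+k$ with $|k|\le h^{-2}$ are admissible. Optimality gives
\[
\zeta\{D(l+k)-D(l)\}\le|D(l)|\Big\{\sqrt{v(l+k)/v(l)}-1\Big\}\le C|k|\,\frac{|D(l)|}{N_{t^+}}\le Ch|k| .
\]
In both $t^+$ and $t$, each centered response differs from its error $\eps_i$ by at most $\omega+\eta h\le Ch$. Consequently the two walks
\[
W_k^+=\zeta(\eps_{l+1}+\dots+\eps_{l+k}),\qquad W_k^-=-\zeta(\eps_l+\dots+\eps_{l-k+1})
\]
both stay below $C'hk$ for $k\le h^{-2}$.

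One of these walks runs into $t$. Take $C_1c_1\le c_2/2$, with $c_2$ from Lemma \ref{lem:walk}(ii). Since $h\sqrt k\to0$ uniformly over $k\in\mathcal K$, \eqref{eq:slow} shows that this walk also stays above $-\sqrt{c_2\lambda k}$ on $\mathcal K$.

Condition on the covariates, and fix $l$, $\zeta$ and the side on which $t$ lies. The two walks are independent and Gaussian. Staying below a curve is a decreasing event in the increments, and staying above a curve is an increasing event. Such events are negatively correlated under a product measure (Harris, 1960). By Lemma \ref{lem:walk}(ii) and (iii), the three constraints together have probability at most $Ch^2/\log N$.

The cut lies within distance $Ch$ of $x$, so there are at most $CNh$ choices. The total probability is at most $CNh^3/\log N\to0$.

\medskip\noindent\emph{Step 5: the $L_2$ error when $p=1$.}
We must rule out that end cuts select unusually short intervals. Let $\tilde x_1<\dots<\tilde x_N$ be an independent sorted uniform sample. Let $P$ and $\widetilde P$ be the laws of $(x_i,y_i)_i$ and $(\tilde x_i,y_i)_i$.

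The divergence $\mathrm{KL}(P\|\widetilde P)$ is the mutual information between the sorted covariates and the responses. It is at most the average divergence of the conditional law of the responses from any fixed law. Taking the Gaussian law with means $g^*(i/(N+1))$ gives
\[
\mathrm{KL}(P\|\widetilde P)\le\frac1{2\sigma^2}\sum_i\operatorname{Var}(x_i)\le\frac1{8\sigma^2}.
\]
For any event $A$, we have $P(A)\log\{1/\widetilde P(A)\}\le\mathrm{KL}(P\|\widetilde P)+\log2$. So events that are asymptotically negligible under $\widetilde P$ are also negligible under $P$. It thus suffices to prove the $\Omega_P$ bound for the data $(\tilde x_i,y_i)_i$.

CART produces the same index sets on both samples, because the ordered responses are the same. Take the maximal costly nodes $t$ of the original tree, with daughters $t'$ as in \eqref{eq:costly}. In the new tree their endpoints move by $O_P(N^{-1/2})=o_P(h)$, uniformly. Since $|t|\ge ah$, $\omega(t)\ge h$ and $\dist(\bar y_{t'},J_t)\ge\kappa h/24$, the variance bound of Step 1 and \eqref{eq:ei} remain valid with smaller constants.

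Let $\widetilde V_i$ be the new intervals, and put
\[
A_t=\frac1{NN_{t'}}\sum_{x_i\in t'}|\widetilde V_i|^{-1}.
\]
Each $|\widetilde V_i|$ is at least half the sum of two uniform spacings. That sum has the $\mathrm{Beta}(2,N-1)$ law, so its reciprocal has mean $N$. Hence $\E(A_t\mid\mathcal D)\le2$.

By \eqref{eq:ei} and the Cauchy--Schwarz inequality, a subtree that splits $t$ has error at least $\sum_{x_i\in t'}|\widetilde V_i|e_i^2\ge c|t|h^2/A_t$ there. Thus every subtree has $L_2$ error at least
\[
ch^2\sum_t\frac{|t|}{1+A_t}\ge ch^2\,\frac{(\sum_t|t|)^2}{\sum_t|t|(1+A_t)}=\Omega_P(h^2).
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:poly}}

Put $h_*=N^{-\theta/2}$, so that $h_*^2=(Nh_*^d)^{-\xi}$. The upper bound follows from Proposition \ref{prop:oracle} with $h=h_*$ and Lemma \ref{lem:noise}(ii).

For the lower bound, put
\[
h=h_*\log^2N,\qquad z=C_2h(Nh^d)^{\gamma/2},\qquad \delta=(\log N)^{-d-1},
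\]
where $C_2\ge1$ is a large constant. Call observation $i$ an \emph{outlier} if $\x_i\in\mathcal X_0$ and $|\eps_i|>z$. In Steps 1 and 2, we condition on observation 1 being an outlier.

\medskip\noindent\emph{Step 1: the outlier is isolated.}
Write the error vector as $\eps^0+\eps^1$, where $\eps^1=(\eps_1,0,\dots,0)$. Three events have probability tending to one. The first is $E$. The second is that $Q_{\eps^0}\le h/\sqrt{\log N}$ for all splits of all boxes in $\mathcal B(\x_1,ah)$, by Lemma \ref{lem:noise}(ii). The third is that $\x_1$ has the smallest value in the sample of some inactive covariate, because $p/N\to\infty$. Assume all three. Then every node containing $\x_1$ has a split that isolates it.

Let $t\in\mathcal B(\x_1,ah)$ be a node with $\omega=\omega(t)\ge h$. Put
\[
U=|\eps_1|\{(N_t-1)/N_t^2\}^{\gamma/2},\qquad H=\max(U,\kappa\omega/2).
\]
If a split places $\x_1$ in a daughter with $m$ observations, then
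\[
Q_{\eps^1}=|\eps_1|v^{\gamma/2}/m\le m^{\gamma/2-1}U,\qquad Q_g\le\sqrt{m/N_t}\,\omega,
\]
with equality in the first bound when $m=1$. The $o(\cdot)$ terms below are uniform in $t$ and $\eps_1$.

An isolating split has $Q_y\ge U-o(H)$. The split of Lemma \ref{lem:step}(i) has $m\ge\kappa N_t/2$, so it has $Q_y\ge\kappa\omega/2-o(H)$. Hence the selected split has $Q_y\ge H-o(H)$.

The selected split cannot have $2\le m\le\sqrt{N_t}$, because then $Q_y\le2^{\gamma/2-1}U+o(H)$ and $\gamma<2$. If it has $m>\sqrt{N_t}$, then $Q_g\ge H-o(H)$. In that case it is regular by Lemma \ref{lem:step}(ii), and $U\le\omega$ because $Q_g\le\omega/2$.

So the path of $\x_1$ proceeds by regular splits until $\x_1$ is isolated or $\omega$ falls below $h$. Suppose that $\x_1$ is not isolated at any node with $\omega\ge h$. The last such node then satisfies \eqref{eq:last} and $U\le\omega$. This gives $|\eps_1|\le Ch(Nh^d)^{\gamma/2}$, which is false for large $C_2$. Therefore $\x_1$ is isolated from a node $t\in\mathcal B(\x_1,ah)$ with $\omega(t)\ge h$, and all proper ancestors of $t$ are split regularly.

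\medskip\noindent\emph{Step 2: its leaf is not too small.}
We show that the resulting leaf has volume at least $\delta/(4N)$ with probability tending to one. In the coordinate $j$ of the cut, its width is at least half the gap between $\x_1$ and the next observation in $t$.

For active $j$, use the sets $R_k$ from the proof of Lemma \ref{lem:noise}, with $\x=\x_1$ and $r=ah$. Each slab
\[
\{\x'\in R_k:|x'_j-x_{1j}|\le\delta2^{k_j}r/n_k\}
\]
has volume at most $C\delta/N$, and there are $O(\log^dN)$ relevant pairs $(k,j)$. With probability tending to one, none of these slabs contains a second observation. This gives the volume bound.

For inactive $j$, condition on the active covariates and the responses. Each regular split multiplies the volume by at most $1-a$. So $t$ is one of the first $C\log N$ nodes on the path of $\x_1$ in $T^S$, and these nodes are now fixed. By the tie rule, $j$ is the first inactive coordinate in which $\x_1$ is extreme within $t$.

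For a fixed node, this choice depends only on the ranks within the node, which are independent of the order statistics. The gap is therefore a uniform spacing, and it is below $\delta/N_t$ with probability at most $\delta$. A union bound over the $C\log N$ nodes and $N_t\le2N|t|$ give the volume bound.

\medskip\noindent\emph{Step 3: adding the errors.}
The number of outliers is binomial, with mean of order $Nz^{-q}$. Since $z=C_2(\log N)^{2+d\gamma}(Nh_*^d)^{1/q}$, this mean is at least $h_*^{-d}(\log N)^{-C}\to\infty$. By exchangeability and Markov's inequality, with probability tending to one at least $cNz^{-q}$ outliers satisfy the conclusions of Steps 1 and 2.

Their nodes $t$ are disjoint. Indeed, each such node has an isolating split, which is not regular, while all its proper ancestors have regular splits.

Let $T$ be any pruned subtree. If $T$ does not split $t$, its error on $t$ is at least $4|t|\CS(t)\ge ch^{d+2}$. If $T$ splits $t$, it contains the outlier's leaf. The error there is at least $(z-d)^2\delta/(4N)\ge c\delta h^{d+2}$, since $z\to\infty$ and $\gamma\ge1$. The total error is thus at least
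\[
cNz^{-q}\delta h^{d+2}\ge h_*^2(\log N)^{-C}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:one}}

By binomial tail bounds, outside an event of probability at most $CN^2e^{-cn}$, every interval containing $m$ observations has length at most $C\max(m,n)/N$. The exceptional event contributes a negligible amount, because the conditional mean squared error is always at most $2+2N\sigma^2$. Condition on a design outside it. Since $(n/N)^\beta\asymp n^{-1/2}$, the oscillation of $g^*$ on an interval with $m\ge n$ observations is at most $C(m/n)^\beta n^{-1/2}$.

Fix $x\in V_{i_0}$, and let $t$ be its leaf in $\widehat T_n$. We claim that, for all $R$ above a constant,
\begin{equation}\label{eq:tail}
\Pb(Rn\le N_t<2Rn)\le CRe^{-c\sqrt R}.
\end{equation}
Let $Z$ be the largest absolute sum of at most $2n$ consecutive errors with indices within $2Rn$ of $i_0$. L\'evy's maximal inequality, applied to $O(R)$ stretches of length $4n$, gives $\Pb(Z>R^{1/4}\sqrt n)\le CRe^{-c\sqrt R}$. Suppose that $Z\le R^{1/4}\sqrt n$ and $Rn\le N_t<2Rn$.

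Let $D_k$ be the sum of the first $k$ values of $y_i-\bar y_t$ in $t$. Since $t$ is a leaf, the maximum of $|D_k|$ is attained within $n$ steps of one end. By symmetry, suppose that it is attained at some $k<n$. Let $\mu$ be the value of $g^*-\bar y_t$ at the first observation of $t$. For $k\le2n$,
\[
|D_k-k\mu|\le C\sqrt n+Z\le H:=C'R^{1/4}\sqrt n .
\]
Hence $2n|\mu|-H\le|D_{2n}|\le\max_k|D_k|\le n|\mu|+H$. This gives $n|\mu|\le2H$, and so $\max_k|D_k|\le3H$ over the whole leaf.

The leaf contains at least $Rn/2$ consecutive indices starting at $i_0$ in one of the two directions. Divide them into pairs of adjacent blocks, each block of length $\lceil32H^2/\sigma^2\rceil$. For each direction this gives at least $c\sqrt R$ nonrandom pairs. In each pair, the two sums of responses differ by a second difference of $D$, so by at most $12H$.

These differences are independent Gaussian variables with variance at least $64H^2$. Whatever their means, each lies in $[-12H,12H]$ with probability at most $\Pb\{|\mathcal N(0,1)|\le3/2\}<1$. This proves \eqref{eq:tail}.

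Summing \eqref{eq:tail} over dyadic $R$ gives $\E\,\omega(t)^2\le C/n$. Moreover, $t$ contains observation $i_0$ and at least $n$ observations in all. By Doob's inequality, the largest squared mean error over runs that contain $i_0$ and have length in $[2^kn,2^{k+1}n)$ has expectation at most $C/(2^kn)$. Thus $\E\,\bar\eps_t^{\,2}\le C/n$.

Since $|\bar y_t-g^*(x)|\le\omega(t)+|\bar\eps_t|$, the conditional mean squared error is at most $C/n$ at every $x$, including the design points. All three bounds follow.\qed

\subsection{Proof of Theorem \ref{thm:many}}

Take $h=A\{\log(2p)/N\}^{1/(d+2)}$, where $A$ is a large constant. Then $h\to0$, $Nh^d=A^{d+2}\log(2p)/h^2$ and $Nh^d\ge cA^dN^{2/(d+2)}$. Hence $N(ah)^d\ge\max(2n,C_0L)$. By Proposition \ref{prop:oracle} and Lemma \ref{lem:noise}(i), on $E$ there is $T^\circ\preceq\widehat T_n$ whose fit $g^\circ$ has $L_2$ and in-sample errors $O_P(h^2)$.

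Write $\hat g=\hat g(\widehat T_n^{\mathrm{val}})$. Let $\|\cdot\|_{\mathcal V}$ be the empirical norm of the validation sample, with errors $\eps'$. Let $\Pi$ be the orthogonal projection onto the functions that are constant on the leaves of $\widehat T_n$. There are at most $N/n$ leaves, so $\E\|\Pi\eps'\|_{\mathcal V}^2\le\sigma^2/n\le Ch^2$.

Both $\hat g$ and $g^\circ$ lie in the range of $\Pi$. Comparing their validation errors gives
\[
\|\hat g-g^*\|_{\mathcal V}^2-\|g^\circ-g^*\|_{\mathcal V}^2\le2\|\Pi\eps'\|_{\mathcal V}\,\|\hat g-g^\circ\|_{\mathcal V}.
\]
By the triangle inequality, $\|\hat g-g^*\|_{\mathcal V}\le\|g^\circ-g^*\|_{\mathcal V}+2\|\Pi\eps'\|_{\mathcal V}$. The function $g^\circ$ is independent of the validation sample, so $\|\hat g-g^\circ\|^2_{\mathcal V}=O_P(h^2)$.

It remains to pass to the $L_2$ norm. Call a leaf $t$ of $\widehat T_n$ \emph{sparse} if it contains fewer than $N|t|/2$ validation points. The other leaves contribute at most $2\|\hat g-g^\circ\|_{\mathcal V}^2$ to $\|\hat g-g^\circ\|^2$.

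Let $M_t$ be the maximum of $|\bar y_{t'}-\bar y|$ over the nodes $t'\supseteq t$, where $\bar y$ is the training mean. Then $|\hat g-g^\circ|\le2M_t$ on $t$. The node means along the path of a randomly chosen training point form a martingale. Doob's inequality therefore gives
\[
n\sum_tM_t^2\le\sum_tN_tM_t^2\le4\sum_i(y_i-\bar y)^2=O_P(N).
\]
Given $\mathcal D$, a leaf is sparse with probability at most $e^{-N|t|/8}$. The conditional expected contribution of the sparse leaves is thus at most
\[
4\sum_t|t|e^{-N|t|/8}M_t^2\le\frac{32}N\sum_tM_t^2=O_P(1/n).
\]
Hence $\|\hat g-g^\circ\|^2=O_P(h^2)$, which proves the $L_2$ bound. All constants are uniform over the stated models. For fixed $p$, \eqref{eq:vol} gives $\|\hat g-g^\circ\|_{\mathcal D}^2\le2\|\hat g-g^\circ\|^2$, and the in-sample bound follows.\qed

\end{document}
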